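# A Short Proof of Algorithmic Herding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dou, Goldstein, Li, and Yang (2026) show that Boltzmann Q-learning traders in a linear-Gaussian asset market herd on approximately rational-expectations demand, provided that the action grid is fine, the action and shock bounds are wide, and the population is large. Convergence is almost sure under a contraction condition. Without that condition, it holds with high probability after a late entry into a neighborhood of the learning fixed point. We give a short, self-contained proof of both claims under their assumptions on primitives, algorithm types, and step sizes. The main step is an inequality: at the equilibrium, price feedback offsets at most one quarter of the curvature of trading profit. This yields an explicit norm that small expected updates shrink near the fixed point, and stability, uniqueness, and lock-in all follow. The proof does not need their payoff-gap condition, so it also covers discounting investors whose best schedules are tied.

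**Keywords:** Algorithmic Herding, Q-Learning, Rational Expectations, Stochastic Approximation.
**JEL Classification:** C62, C72, D83, G10.

## 1 Introduction

Trading algorithms that learn from their own profits are linked by the market-clearing price. Whether this link stabilizes their learning determines whether equilibrium theory can describe them. Dou, Goldstein, Li, and Yang (2026, henceforth DGLY) address the question in their Theorem 4, on which their comparisons of human and AI profits rest. In sufficiently accurate discretizations with sufficiently many Q-learners, average demand at the learning fixed point is close to rational-expectations demand. Learning reaches that point almost surely under a contraction condition, and otherwise with high probability after a late entry into its neighborhood. This paper gives a simpler proof of the whole theorem.

The hard part is local stability. An investor updates only the schedule it has just used, so different values adjust at very different speeds, and discounting adds a nonsmooth maximum. DGLY build a deterministic reference economy, approximate its frequency response uniformly on a complex half-plane, and bound its resolvent uniformly in the population size. Newton iterations and a perturbation argument then carry uniqueness and stability to the actual economy. To keep the maximum differentiable, they assume that the gap between the two best schedules dominates the finite-population error.

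We work directly at a fixed point of the actual economy. We split a perturbation of the Q-values into parts that are odd and even around the equilibrium schedule. Up to a small error, only the odd part moves aggregate demand. The resulting price feedback offsets at most one quarter of that part's own decay, so a plain sum of squares is a Lyapunov function for it. The continuation value and the remaining coordinates are driven by the odd part and barely feed back. Adding a term for each gives a norm that small expected updates shrink.

This one property delivers the rest. It makes every fixed point stable, so an index count gives uniqueness. It gives lock-in once the remaining noise is added to the iterate. Under the contraction condition the sup norm has the same property, so the same lock-in lemma gives global convergence.

**Contributions and related literature.** The only earlier proof we know is in Appendix A of DGLY. Ours needs no reference economy, spectral analysis, Newton iteration, exponential tail bound, or stochastic-approximation theorem. Beyond calculus, it uses dominated convergence, Banach's fixed-point theorem, the $L^2$ martingale convergence theorem and maximal inequality, and the basic properties of the Brouwer degree. It also gives slightly more: the gap condition is dropped, and the contraction condition is weaker. We do not rederive DGLY's auxiliary rate (A70), which concerns their reference economy and is not part of their Theorem 4.

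Several ingredients are theirs: the model, the triangular best-response formulas, the bound on one investor's price impact, the Gaussian shape of the limiting policy, and the observation that even terms drop out of aggregate demand. We prove each in the form we need. The new steps are the one-quarter inequality and the norm built on it.

Other ideas come from elsewhere. Gao and Pavel (2021) balance a game's shortage of monotonicity against the cocoercivity of the softmax map, and our use of the inequality is in that spirit. In their dynamics, as in the mean dynamics of Leslie and Collins (2005), all of a player's values adjust at the same speed. Weighted sums of Lyapunov functions are standard for interconnected systems (Khalil, 2002). Uniqueness by index counting goes back to Dierker (1972) and Varian (1975). Controlling a stochastic recursion through the tails of its noise is classical (Kushner and Clark, 1978), and the form of the lock-in bound follows Borkar (2002). Chandak (2026) uses a related noise-shifted iterate to handle arbitrary norms.

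## 2 The Baseline Model

### 2.1 Model Setup

**Assets and human investors.** Each period has an asset payoff $v\sim\mathcal N(\bar v,\tau_v^{-1})$ and noise-trader demand $z\sim\mathcal N(0,\tau_z^{-1})$. We fix a level-$k$ environment. It matters only through aggregate human demand net of asset supply, which we write as $\bar\beta_\eta v-\bar\beta_p p+\bar\mu$.

**AI investors.** The AI sector has mass $\phi\ge0$. An AI investor observes $\eta=v+e$, where $e\sim\mathcal N(0,\tau_A^{-1})$. All shocks are independent of one another, across investors, and over time. A schedule $y\in\mathbb R^3$ takes the position $x=y_1\eta-y_2p+y_3$ and earns
$$\pi=(v-p)x-\tfrac{\gamma}{2}x^2 .$$
The cost $\gamma$ and the three precisions are positive. Appendix A.6 covers investors without a signal.

### 2.2 Equilibrium Demand Schedules

Suppose atomistic AI investors have average schedule $m$. Put
$$\zeta(m)=\bar\beta_\eta+\phi m_1,\qquad \xi(m)=\bar\beta_p+\phi m_2,\qquad \mu(m)=\bar\mu+\phi m_3 .$$
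When $\xi>0$, the market clears at $p_m=(\zeta v+z+\mu)/\xi$. Let $\Pi(y;m)$ be the expected profit of schedule $y$ at this price, and let $s_m=(\eta,-p_m,1)'$, so that $x=y's_m$.

The price reveals $\xi p_m-\mu=\zeta v+z$. By Gaussian updating, $v$ has posterior precision $\hat\tau=\tau_v+\tau_A+\zeta^2\tau_z$ given $(\eta,p_m)$, and $\mathbb E[v-p_m\mid\eta,p_m]=\gamma T(m)'s_m$, where
$$T(m)=\frac{1}{\gamma\hat\tau}\big(\tau_A,\ \ \hat\tau-\zeta\tau_z\xi,\ \ \tau_v\bar v-\zeta\tau_z\mu\big)'. \tag{1}$$
Completing the square gives
$$\Pi(y;m)=\Pi(T(m);m)-\tfrac12\,(y-T(m))'H(m)(y-T(m)),\qquad H(m)=\gamma\,\mathbb E[s_ms_m']. \tag{2}$$
The matrix $H(m)$ is positive definite, because $e$ enters only $\eta$ and $z$ enters only $p_m$. The *rational-expectations schedule* $m^*$ is the solution of $m=T(m)$. Lemma 5 shows that it is well defined.

## 3 Algorithmic Herding

Learning takes place in finite approximations of this market.

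**Definition 1 (Discretized bounded environment).** *An environment consists of three objects:*

1. *a nonempty set $\mathcal X$ of arms, formed by the points of a translated rectangular lattice that lie in the box $\prod_{i=1}^3[-B_i,B_i]$;*
2. *shock laws conditioned on $|v-\bar v|\le B_v$, $|z|\le B_z$, and $|e_j|\le B_e$;*
3. *a compact rectangle $\mathcal K$ on which $\xi\ge\underline\xi>0$, with coordinatewise projection $\operatorname{proj}$.*

*Its coarseness $\delta$ is the largest of the three meshes and the reciprocals of the six bounds. When $N$ investors use schedules $y_1,\dots,y_N$, the price is*
$$p=\frac{\zeta(q)v+z+\mu(q)+\phi w}{\xi(q)},\qquad q=\operatorname{proj}\hat m,\qquad (\hat m,w)=\frac1N\sum_{\ell}(y_\ell,\ y_{\ell,1}e_\ell). \tag{3}$$

Investor $j$ holds values $Q_j\in\mathbb R^{\mathcal X}$ and independently draws an arm with probability $\sigma_j(Q,y)\propto\exp(Q_j(y)/\vartheta_j)$. After drawing $y$ and earning $\pi_{j,t}$, it changes only that arm's value:
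$$Q_{j,t+1}(y)=Q_{j,t}(y)+c_j\alpha_t\big[\pi_{j,t}+\rho_j\max Q_{j,t}-Q_{j,t}(y)\big]. \tag{4}$$
The average schedule implied by the policies is $m(Q)=\frac1N\sum_j\sum_y\sigma_j(Q,y)\,y$.

**Assumption 1 (Types and step sizes).** *The types satisfy $c_j\in[\underline c,\bar c]$, $\vartheta_j\in[\underline\vartheta,\bar\vartheta]$, and $\rho_j\in[0,\bar\rho]$, for fixed bounds with $\underline c,\underline\vartheta>0$ and $\bar\rho<1$. The steps are deterministic, with $0<c_j\alpha_t\le1$, $\sum\alpha_t=\infty$, and $\sum\alpha_t^2<\infty$.*

**Assumption 2 (Primitives and projection).** *We have $\bar\beta_\eta\ge0$, $\bar\beta_\eta+\phi>0$, and $\gamma\bar\beta_p+\phi>0$. The rectangle $\mathcal K$ is the same in all environments and contains $m^*$ in its interior.*

These are DGLY's Assumptions 2 and 3. The projection set they construct is one such rectangle.

Let $\bar\Pi_j(Q,y)$ be investor $j$'s expected profit from arm $y$ when the others follow their policies. Define the Bellman map and the mean drift by
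$$\mathcal B_j(Q,y)=\bar\Pi_j(Q,y)+\rho_j\max Q_j,\qquad F_j(Q,y)=c_j\sigma_j(Q,y)\big[\mathcal B_j(Q,y)-Q_j(y)\big].$$
The map $\bar\Pi$ is smooth, so $F$ is locally Lipschitz. Given the history $\mathcal F_t$, the expected increment in (4) is $\alpha_tF(Q_t)$.

**Definition 2 (Fixed point and attraction).** *A mean-field fixed point is a solution of $Q^*=\mathcal B(Q^*)$, or equivalently a zero of $F$. It is attracting, with norm $\|\cdot\|_*$ and radius $r>0$, if there are $\lambda,\alpha_*>0$ such that*
$$\|h+\alpha F(Q^*+h)\|_*\le(1-\lambda\alpha)\|h\|_*\qquad\text{for }\|h\|_*\le2r\text{ and }0\le\alpha\le\alpha_*. \tag{5}$$

The contraction condition uses the following constants. Let $A_{\max}$ bound the absolute numerator in (3) over all shocks and all schedules in the box. Put $V_{\max}=|\bar v|+B_v$, $P_{\max}=A_{\max}/\underline\xi$, and $X_{\max}=B_1(V_{\max}+B_e)+B_2P_{\max}+B_3$. These bound $|v|$, $|p|$, and $|x|$, so $|\pi|$ is bounded by some $\Omega$. Set
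$$L_p=\phi\Big[\frac{A_{\max}B_2}{\underline\xi^2}+\frac{B_3+B_1(V_{\max}+B_e)}{\underline\xi}\Big],\qquad L_\pi=\big[X_{\max}+B_2(V_{\max}+P_{\max}+\gamma X_{\max})\big]L_p,$$
$$\chi=\bar\rho+L_\pi\max_j\frac1N\sum_{\ell\ne j}\vartheta_\ell^{-1}.$$
DGLY's condition (A30) is $\chi<1$ with $4L_\pi$ in place of $L_\pi$. It therefore implies $\chi<1$.

### 3.1 Theoretical Results

We maintain Assumption 1 throughout. Propositions 1 and 3 give two routes to attraction, and Proposition 2 locates the fixed point. All proofs are in Appendix A.

**Proposition 1 (Attraction under contraction).** *If $\chi<1$, there is exactly one mean-field fixed point. It is attracting in the sup norm with every radius.*

**Proposition 2 (Fixed points approach rational-expectations demand).** *Under Assumption 2, for every $\varepsilon>0$ there is $\delta_0>0$ with the following property. Each environment with $\delta\le\delta_0$ has a threshold $N_0$ such that, for all $N\ge N_0$ and all types, every mean-field fixed point satisfies $\|m(Q^*)-m^*\|_\infty<\varepsilon$.*

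**Proposition 3 (Uniqueness and attraction without contraction).** *The thresholds in Proposition 2 can be chosen so that, in addition, there is exactly one mean-field fixed point and it is attracting.*

**Theorem 4 (Algorithmic herding).**

***Global convergence.*** *If $\chi<1$, then from every initial profile $Q_t$ converges almost surely to the unique mean-field fixed point. If the environment and population also meet the conditions of Proposition 2 for a given $\varepsilon$, then*
$$\lim_{t\to\infty}\|m(Q_t)-m^*\|_\infty<\varepsilon\qquad\text{almost surely.}$$

***Local lock-in.*** *Maintain Assumption 2 and fix $\varepsilon>0$. Take any environment with sufficiently small $\delta$, then any sufficiently large $N$, and any types. There is a unique mean-field fixed point $Q^*$. It satisfies $\|m(Q^*)-m^*\|_\infty<\varepsilon$ and is locally exponentially stable for $\dot Q=F(Q)$. There are neighborhoods $\mathcal U^{\rm in}\subset\mathcal U^{\rm out}$ of $Q^*$ and a constant $C_{\rm lock}$ such that, for every deterministic date or almost surely finite stopping time $b$,*
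$$\Pr\big(Q_t\in\mathcal U^{\rm out}\text{ for all }t\ge b,\ \ Q_t\to Q^*\ \big|\ \mathcal F_b\big)\ \ge\ 1-C_{\rm lock}\sum_{t\ge b}\alpha_t^2\qquad\text{on }\{Q_b\in\mathcal U^{\rm in}\}. \tag{6}$$
*For any $\upsilon>0$, this bound exceeds $1-\upsilon$ once $b$ is late enough. On the event in (6), $m(Q_t)\to m(Q^*)$.*

This is DGLY's Theorem 4 without their Assumption 4 and rate condition (A69). Those conditions exclude some natural cases. Suppose $\bar v=\bar\mu=0$ and the intercept grid is symmetric about zero but omits zero. Reversing the signs of all shocks and intercepts leaves price-taking profits unchanged. Their locally unique reference fixed point then has zero intercept, and its best arms are tied in pairs for every $N$. Theorem 4 covers this case for all discount factors in $[0,\bar\rho]$.

# Appendix

## A Proofs of Convergence and Herding

### A.1 Atomistic benchmark and the one-quarter inequality

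Assumption 2 is in force in this subsection.

**Lemma 5 (Equilibrium schedule).** *The map $T$ has a unique fixed point $m^*$, and $\zeta(m^*),\xi(m^*)>0$. This point is also the only solution of $m=T(\operatorname{proj}m)$.*

*Proof.* By (1), $T_1$ is positive, continuous, depends only on $m_1$, and is nonincreasing for $m_1\ge0$. It therefore has a unique fixed point $m_1^*>0$, and $\zeta=\bar\beta_\eta+\phi m_1^*>0$. Given $m_1^*$, each of $T_2$ and $T_3$ is a nonincreasing affine function of its own coordinate. This determines $m_2^*$ and $m_3^*$. The second equation gives $\xi\,(\gamma\hat\tau+\phi\zeta\tau_z)=\hat\tau(\gamma\bar\beta_p+\phi)>0$.

Projection is nondecreasing in each coordinate, fixes $m^*$, and keeps a positive first coordinate positive. So the same three monotonicity arguments give uniqueness for $T\circ\operatorname{proj}$. □

Write $H=H(m^*)$. Let $\Lambda$ be the matrix of cross derivatives $\partial^2\Pi/\partial y_i\partial m_k$ at $y=m=m^*$. Thus $H$ measures the curvature of profit, and $\Lambda$ measures price feedback.

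**Lemma 6 (One-quarter inequality).** *For all $u\in\mathbb R^3$, $\;u'\Lambda u\le\frac14u'Hu$.*

*Proof.* Evaluate everything at $y=m=m^*$, and let $U=u_1v-u_2p+u_3$. The derivative of $\Pi$ in $y$ along $u$ is $\mathbb E[(U+u_1e)\psi]$, where $\psi=v-p-\gamma x$. At this point $\psi$ is the forecast error $v-\mathbb E[v\mid\eta,p]$. It is orthogonal to $1$ and $p$, so $\mathbb E[U\psi]=u_1/\hat\tau$.

Now move $m$ along $u$, holding $y$ fixed. The price changes at rate $\dot p=\phi U/\xi$. Hence $\dot U=-u_2\dot p$ and $\dot\psi=-(1-\gamma m_2^*)\dot p$, where $1-\gamma m_2^*=\zeta\tau_z\xi/\hat\tau$ by (1). With $\kappa=u_2/\xi$, the product rule gives
$$u'\Lambda u=-\frac{\phi}{\hat\tau}\big(u_1\kappa+\zeta\tau_z\,\mathbb E U^2\big). \tag{A1}$$
The variable $U$ is the sum of $-\kappa z$ and a term independent of $z$, so $\tau_z\mathbb EU^2\ge\kappa^2$. Also $\zeta\ge\phi m_1^*=\phi\tau_A/(\gamma\hat\tau)$. Therefore
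$$u'\Lambda u\le-\frac{\phi}{\hat\tau}(u_1\kappa+\zeta\kappa^2)\le\frac{\phi u_1^2}{4\zeta\hat\tau}\le\frac{\gamma u_1^2}{4\tau_A}\le\frac14u'Hu,$$
where the last step uses $u'Hu=\gamma(\mathbb EU^2+u_1^2/\tau_A)$. □

### A.2 Finite-population payoffs and contraction

Let $\Pi_B(y;m)$ be $\Pi(y;m)$ computed with the truncated shocks. A *profile* is a family $h=(h_j)_{j\le N}$ of functions on $\mathcal X$. Given $Q$, define
$$\langle f,g\rangle=\frac1N\sum_j\frac1{\vartheta_j}\sum_y\sigma_j(Q,y)f_j(y)g_j(y),\qquad \|h\|^2=\langle h,h\rangle .$$

**Lemma 7 (Payoff estimates).** *Fix an environment and a compact set $\mathcal K_0\subset\operatorname{int}\mathcal K$. There is a constant $C_{\rm env}$ such that, for all $N$, all types, and all $Q,h,j,y$:*

1. *$\|D\bar\Pi(Q)h\|_\infty\le(\chi-\bar\rho)\|h\|_\infty$;*
2. *$|\bar\Pi_j(Q,y)-\Pi_B(y;\operatorname{proj}m(Q))|\le C_{\rm env}N^{-1/2}$;*
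3. *if $m(Q)\in\mathcal K_0$, then $\big|(D\bar\Pi(Q)h)_j(y)-\nabla_m\Pi_B(y;m(Q))'Dm(Q)h\big|\le C_{\rm env}N^{-1/2}\|h\|$.*

*Proof.* Let $\mathbb E_\ell$ denote the average under investor $\ell$'s policy. The derivative of that policy along $h$ is
$$d_\ell(a)=\vartheta_\ell^{-1}\sigma_\ell(Q,a)\big(h_\ell(a)-\mathbb E_\ell h_\ell\big).$$
It sums to zero over $a$, and $\|d_\ell\|_1\le\vartheta_\ell^{-1}(\mathbb E_\ell h_\ell^2)^{1/2}$. Hold $j$ at arm $y$. For $\ell\ne j$, let $\Gamma_\ell(a)$ be the expected change in $j$'s profit when $\ell$ switches from the zero schedule to $a$. Expected profit is linear in each other investor's policy, so
$$(D\bar\Pi(Q)h)_j(y)=\sum_{\ell\ne j}\sum_a d_\ell(a)\Gamma_\ell(a),\qquad Dm(Q)h=\frac1N\sum_\ell\sum_a d_\ell(a)\,a. \tag{A2}$$

*Part 1.* The switch moves $\theta=(\hat m,w)$ by $\Delta=(a,a_1e_\ell)/N$. The numerator of (3) moves by at most $\phi[B_3+B_1(V_{\max}+B_e)]/N$, and the denominator by at most $\phi B_2/N$. So the price moves by at most $L_p/N$. Since $\partial\pi/\partial p=-x-y_2(v-p-\gamma x)$, we get $|\Gamma_\ell(a)|\le L_\pi/N$. Now apply (A2).

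*Part 2.* In the rest of this proof, constants may depend on the environment. Given $(v,z,e_j)$, investor $j$'s profit is a uniformly Lipschitz function $\pi(\theta)$. Put $\theta_0=(m(Q),0)$, so that $\mathbb E\pi(\theta_0)=\Pi_B(y;\operatorname{proj}m(Q))$. The vector $\theta$ averages independent bounded terms. Hence $\mathbb E|\theta-\theta_0|=O(N^{-1/2})$, even when one or two schedules are held fixed. Part 2 follows.

*Part 3.* If $m(Q)\in\mathcal K_0$, then
$$|\pi(\theta+\Delta)-\pi(\theta)-\nabla\pi(\theta_0)'\Delta|\le C|\Delta|\big(|\theta-\theta_0|+|\Delta|\big).$$
When the last factor is below the distance from $\mathcal K_0$ to $\partial\mathcal K$, the projection is inactive and this is Taylor's theorem. Otherwise it follows from the Lipschitz bound. The error $e_\ell$ is centered and independent of $\nabla\pi(\theta_0)$, so taking expectations gives
$$\Gamma_\ell(a)=N^{-1}\nabla_m\Pi_B(y;m(Q))'a+O(N^{-3/2}).$$
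By (A2), the error in part 3 is $O\big(N^{-3/2}\sum_\ell\|d_\ell\|_1+N^{-1}\|d_j\|_1\big)$. This is $O(N^{-1/2}\|h\|)$ because $\sum_\ell\|d_\ell\|_1^2\le N\|h\|^2/\underline\vartheta$. □

*Proof of Proposition 1.* By part 1, $\mathcal B$ is a $\chi$-contraction in the sup norm, so it has a unique fixed point $Q^*$. Let $\alpha\le1/\bar c$. The $(j,y)$ coordinate of $h+\alpha F(Q^*+h)$ is a convex combination of the same coordinates of $h$ and of $\mathcal B(Q^*+h)-\mathcal B(Q^*)$, with weight $\alpha c_j\sigma_j$ on the latter. Its absolute value is thus at most $[1-\alpha c_j\sigma_j(1-\chi)]\|h\|_\infty$. On any bounded set, $c_j\sigma_j$ is bounded away from zero. □

### A.3 Approximation to rational-expectations demand

In this subsection and the next, Assumption 2 holds, $\mathcal K_0\subset\operatorname{int}\mathcal K$ is a fixed closed ball around $m^*$, and
$$N\ge N_0:=(C_{\rm env}/\delta)^2 .$$
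The errors in parts 2 and 3 of Lemma 7 are then at most $\delta$ and $\delta\|h\|$.

We write $o(1)$ for a quantity that vanishes as $\delta\to0$, *uniformly* over environments, $N\ge N_0$, types, fixed points, investors, arms, and profiles. A constant $C$ depends only on the primitives, $\mathcal K$, and the type bounds. All statements are for sufficiently small $\delta$.

Put $W(y)=1+|y|^2$. Both $\Pi_B$ and $\Pi$ are quadratic in $y$. Their coefficients are the same smooth functions of $m$ and of the first two moments of the shocks. Hence, uniformly for $m\in\mathcal K$,
$$|\Pi_B-\Pi|+|\nabla_m\Pi_B-\nabla_m\Pi|\le o(1)W(y). \tag{A3}$$

Let $Q^*$ be any mean-field fixed point, with policies $\omega_j=\sigma_j(Q^*,\cdot)$. The continuation term is the same for all arms, so
$$\omega_j(y)\propto\exp\big(\bar\Pi_j(Q^*,y)/\vartheta_j\big). \tag{A4}$$

**Lemma 8 (Policies at a fixed point).** *We have $m(Q^*)=m^*+o(1)$ and*
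$$\bar\Pi_j(Q^*,y)=\Pi(y;m^*)+o(1)W(y). \tag{A5}$$
*The moments of $\omega_j$ of order at most four are within $o(1)$ of those of $\mathcal N(m^*,\vartheta_jH^{-1})$.*

*Proof.* Let $q=\operatorname{proj}m(Q^*)$. Lemma 7 and (A3) give $\bar\Pi_j(Q^*,y)=\Pi(y;q)+o(1)W(y)$.

We claim that the moments of $\omega_j$ are within $o(1)$ of those of $\mathcal N(T(q),\vartheta_jH(q)^{-1})$. By compactness, it suffices to check this along sequences with $\delta\to0$ on which $(q,\vartheta_j)$ converges. For a monomial $k$, multiply $\sum_yk(y)\exp(\bar\Pi_j(Q^*,y)/\vartheta_j)$ by the volume of a lattice cell. The result is the integral of a step function. These step functions converge pointwise to $k\exp(\Pi/\vartheta)$, evaluated at the limit of $(q,\vartheta_j)$. By (2), they are dominated by $Ce^{-|y|^2/C}$. Dominated convergence, (2), and (A4) prove the claim.

Averaging first moments over $j$ gives $m(Q^*)=T(\operatorname{proj}m(Q^*))+o(1)$. So $m(Q^*)$ is bounded, and by Lemma 5 its only limit point as $\delta\to0$ is $m^*$. We may therefore replace $q$ by $m^*$ above. □

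*Proof of Proposition 2.* This is the first assertion of Lemma 8. □

### A.4 Uniqueness and local stability

We keep an arbitrary fixed point $Q^*$ and evaluate $\langle\cdot,\cdot\rangle$ there. A function of $y$ alone, or of $j$ alone, is regarded as a profile. Write $\tilde y=y-m^*$. Lemma 8 gives
$$\|W\|\le C,\qquad \langle\tilde y,\tilde y'\rangle=H^{-1}+o(1), \tag{A6}$$
where inner products of vectors are taken entry by entry.

**The odd part of a profile.** Choose $\epsilon=o(1)$ that is at least $\delta$ and bounds the $o(1)$ in (A5). Let $y^\circ$ be an arm nearest to $m^*$, so that $|y^\circ-m^*|\le\delta$. Define
$$Jy=\begin{cases}2y^\circ-y&\text{if }|y-y^\circ|\le\epsilon^{-1/3},\\ y&\text{otherwise,}\end{cases}\qquad\qquad (Ph)_j(y)=\frac{h_j(y)-h_j(Jy)}2 .$$
The ball in this definition lies inside the action box, so $J$ is an involution of $\mathcal X$. Thus $P$ is an orthogonal projection for the counting measure on $\mathcal X$, and it annihilates constants.

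Let $k$ be a fixed polynomial of degree at most two in $\tilde y$, with linear part $k_1$. On the ball, $J$ sends $\tilde y$ to $-\tilde y+O(\delta)$, so $|Pk-k_1|\le C\delta W$. Off the ball, $Pk=0$ and $|k_1|\le C\epsilon^{1/3}W$. By (A6),
$$\|Pk-k_1\|=o(1). \tag{A7}$$

**Lemma 9 (Feedback passes through the odd part).** *For all profiles $f$ and $g$,*
$$\|Pf\|\le2\|f\|,\qquad\langle Pf,g\rangle=\langle f,Pg\rangle+o(1)\|f\|\|g\|. \tag{A8}$$
*If $f=D\bar\Pi(Q^*)h$, then*
$$|f_j(y)|\le\big(C\|Ph\|+o(1)\|h\|\big)W(y), \tag{A9}$$
$$\langle Ph,Pf\rangle\le\tfrac14\|Ph\|^2+o(1)\|h\|^2. \tag{A10}$$

*Proof.* By (2), $\Pi(\cdot\,;m^*)$ has no linear part in $\tilde y$. So on the ball, (A5) gives
$$|\bar\Pi_j(Q^*,Jy)-\bar\Pi_j(Q^*,y)|\le C\epsilon W(y)\le C\epsilon^{1/3}.$$
Off the ball, the difference is zero. By (A4), $\omega_j(Jy)=(1+o(1))\,\omega_j(y)$ for every arm. The substitution $y\mapsto Jy$ now proves (A8).

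Put $u=\langle\tilde y,Ph\rangle\in\mathbb R^3$, so that $|u|\le C\|Ph\|$. Let $\bar y_j=m^*+o(1)$ be the mean of $\omega_j$. By (A2), (A7), and (A8),
$$Dm(Q^*)h=\langle y-\bar y_j,h\rangle=\langle P\tilde y,h\rangle+o(1)\|h\|=u+o(1)\|h\|.$$
Let $G(y)=\nabla_m\Pi(y;m^*)$. Part 3 of Lemma 7, (A3), and $m(Q^*)=m^*+o(1)$ give
$$f_j(y)=G(y)'u+o(1)\|h\|W(y),$$
which proves (A9).

The components of $G$ are fixed quadratics, and the linear part of $G'u$ is $\tilde y'\Lambda u$. By (A6)–(A8), $\|Pf-\tilde y'\Lambda u\|=o(1)\|h\|$. Lemma 6 then yields
$$\langle Ph,Pf\rangle=u'\Lambda u+o(1)\|h\|^2\le\tfrac14u'Hu+o(1)\|h\|^2 .$$
Finally, the Cauchy–Schwarz inequality and (A6) give
$$u'Hu=\langle\tilde y'Hu,Ph\rangle\le(1+o(1))\,(u'Hu)^{1/2}\|Ph\|.$$
So $u'Hu\le(1+o(1))\|Ph\|^2$, and (A10) follows. □

*Proof of Proposition 3.*

*Step 1: the drift to first order.* Let $Y_j$ be the set of arms that maximize $Q_j^*$. They share one probability, $\bar\omega_j$. Comparing $y\in Y_j$ with $y^\circ$ in (A5) gives $\tilde y'H\tilde y\le o(1)W(y)$, so $|y|\le C$ on $Y_j$. For a profile $h$, define
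$$f=D\bar\Pi(Q^*)h,\qquad n_j=\max_{Y_j}|h_j|,\qquad g_j=f_j+\rho_j\max_{Y_j}h_j-h_j,\qquad \hat F_j(h)=c_j\omega_jg_j .$$
For small $h$, the maximum of $Q_j^*+h_j$ is attained in $Y_j$. So, with the economy fixed,
$$F(Q^*+h)=\hat F(h)+O(\|h\|_\infty^2). \tag{A11}$$
By (A9), both $\|f\|$ and $\bar f:=\max_j\max_{Y_j}|f_j|$ are at most $C\|Ph\|+o(1)\|h\|$.

*Step 2: three energies.* Define
$$(E_1,E_2,E_3)(h)=\frac1N\sum_j\frac1{c_j\vartheta_j}\Big(\sum_y(Ph)_j(y)^2,\ \ \frac{n_j^2}{\bar\omega_j},\ \ \sum_yh_j(y)^2\Big).$$
Each is the square of a seminorm, and $E_3$ is the square of a norm. For $\alpha\le1/\bar c$ and with the economy fixed,
$$E_i(h+\alpha\hat F(h))\le E_i(h)+2\alpha D_i+O(\alpha^2\|h\|_\infty^2), \tag{A12}$$
where
$$D_1=\langle Ph,g\rangle,\qquad D_2=\langle n,\bar f-(1-\bar\rho)n\rangle,\qquad D_3=\langle h,g\rangle .$$
For $E_1$ and $E_3$, expand the squares and use that $P$ is an orthogonal projection. For $E_2$, square the following bound, which holds for $y\in Y_j$:
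$$|h_j(y)+\alpha\hat F_j(h)(y)|\le(1-\alpha c_j\bar\omega_j)\,n_j+\alpha c_j\bar\omega_j(\bar f+\bar\rho n_j).$$

*Step 3: a weighted sum decreases.* We have $P^2=P$, $Pg=Pf-Ph$, and $\|g\|\le C(\|h\|+\|n\|)$. Let $\mathcal R$ denote any term of size $o(1)(\|h\|^2+\|n\|^2)$. By (A8) and (A10),
$$D_1=\langle Ph,Pf\rangle-\|Ph\|^2+\mathcal R\le-\tfrac34\|Ph\|^2+\mathcal R .$$
The bounds on $\bar f$ and $\|f\|$, together with Young's inequality, give
$$D_2\le-\tfrac{1-\bar\rho}2\|n\|^2+C_1\|Ph\|^2+\mathcal R,$$
$$D_3\le\|h\|\big(\|f\|+\|n\|\big)-\|h\|^2\le-\tfrac12\|h\|^2+\|n\|^2+C_1\|Ph\|^2+\mathcal R,$$
for a uniform constant $C_1>0$. Take $K_2=3/(1-\bar\rho)$ and $K_1=2C_1(1+K_2)$. These weights do not depend on the economy. Hence, for small $\delta$,
$$K_1D_1+K_2D_2+D_3\le-\big(\tfrac12-o(1)\big)\big(\|h\|^2+\|n\|^2\big)\le-\tfrac14\|h\|^2. \tag{A13}$$

Now fix such an economy and define the norm
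$$\|h\|_*=\big(K_1E_1+K_2E_2+E_3\big)^{1/2}.$$
All norms on profiles are equivalent. So (A12) and (A13) give a $\lambda>0$ such that $\|h+\alpha\hat F(h)\|_*\le(1-2\lambda\alpha)\|h\|_*$ for all $h$ and all small $\alpha$. By (A11), $\|F(Q^*+h)-\hat F(h)\|_*\le\lambda\|h\|_*$ for small $h$. These two bounds give (5). Thus every fixed point is attracting.

*Step 4: existence and uniqueness.* We use three properties of the Brouwer degree of a continuous map on a bounded open set with no zero on the boundary (Deimling, 1985, Chapter 1):

- It is invariant under homotopies that have no zero on the boundary.
- It is the sum of the degrees on finitely many disjoint open subsets that contain all the zeros.
- It equals one for $Q\mapsto Q-Q^\circ$ when $Q^\circ$ lies in the set.

Take $L>\Omega/(1-\bar\rho)$. Every zero of $F$ lies in the open cube $\|Q\|_\infty<L$. On its boundary, $\|\mathcal B(Q)\|_\infty\le\Omega+\bar\rho L<L$. So $-F(Q)$ and $Q$ have the same sign in any coordinate where $|Q_j(y)|=L$. The linear homotopy to the identity shows that $-F$ has degree one on the cube.

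Let $Q^*$ be a zero. By (5), $h-s[h+\alpha_*F(Q^*+h)]\ne0$ for $s\in[0,1]$ and small $h\ne0$. So $Q^*$ is isolated, and $-F$ has degree one on every small ball around it. The zero set is compact, hence finite. By additivity, it has exactly one element. □

### A.5 Stochastic lock-in

Every cube $\|Q\|_\infty\le L$ with $L\ge\Omega/(1-\bar\rho)$ is invariant under (4), because each update is a convex combination of two numbers in $[-L,L]$.

**Lemma 10 (Attraction implies lock-in).** *Let $Q^*$ be attracting with norm $\|\cdot\|_*$ and radius $r$. Then it is locally exponentially stable for $\dot Q=F(Q)$. Moreover, (6) holds with $\mathcal U^{\rm in}$ and $\mathcal U^{\rm out}$ the closed balls of radii $r$ and $3r$ around $Q^*$.*

*Proof.* Let $\alpha\downarrow0$ in (5). Along solutions near $Q^*$, the right derivative of $\|Q-Q^*\|_*$ is at most $-\lambda\|Q-Q^*\|_*$. This gives exponential stability.

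For (6), it suffices to treat deterministic $b$, because a stopping time can be split according to its value. Taking $C_{\rm lock}\ge\alpha_*^{-2}$ makes (6) trivial unless $\alpha_t\le\alpha_*$ for all $t\ge b$, so assume the latter. Condition on $\mathcal F_b$, with $Q_b\in\mathcal U^{\rm in}$. The path then stays in a fixed cube, and
$$Q_{t+1}=Q_t+\alpha_t\big(F(Q_t)+M_{t+1}\big)$$
with bounded martingale differences $M_{t+1}$.

By $L^2$ martingale convergence, the tails $R_t=\sum_{s\ge t}\alpha_sM_{s+1}$ exist and tend to zero almost surely. Let $L_F\ge\lambda$ be a Lipschitz constant of $F$ on $\mathcal U^{\rm out}$. By Doob's maximal inequality, for a suitable $C_{\rm lock}$ the event
$$\sup_{t\ge b}\|R_t\|_*\le\lambda r/L_F$$
has conditional probability at least $1-C_{\rm lock}\sum_{t\ge b}\alpha_t^2$. We argue pathwise on this event.

Put $Z_t=Q_t-Q^*+R_t$. Then $Z_{t+1}=Z_t+\alpha_tF(Q_t)$ and $\|Z_b\|_*\le2r$. Whenever $\|Z_t\|_*\le2r$, we have $Q_t\in\mathcal U^{\rm out}$, and (5) gives
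$$\|Z_{t+1}\|_*\le(1-\lambda\alpha_t)\|Z_t\|_*+\alpha_tL_F\|R_t\|_*\le2r .$$
By induction, this holds for all $t\ge b$. Since $\sum\alpha_t=\infty$, iterating the first inequality gives
$$\limsup_t\|Z_t\|_*\le(L_F/\lambda)\limsup_t\|R_t\|_*=0.$$
Hence $Q_t\to Q^*$. □

### A.6 Uninformed-AI boundary case

When AI investors have no signal, set $\tau_A=0$ and delete $e$, $w$, and the first coordinate of every schedule. Then $\zeta=\bar\beta_\eta\ge0$ is fixed, and the condition $\bar\beta_\eta+\phi>0$ can be dropped. Lemma 5 reduces to its two affine equations, with $\zeta\ge0$ in place of $\zeta>0$. Equation (A1) with $u_1=0$ gives $u'\Lambda u\le0$, so Lemma 6 holds. No other step uses the dimension or $\zeta>0$. Propositions 1–3 and Theorem 4 therefore hold in this case too.

### A.7 Connection to the main-text theorem

*Proof of Theorem 4.* Suppose $\chi<1$. Choose an invariant cube that contains $Q_0$, and choose $r$ so large that the sup-norm ball $\mathcal U^{\rm in}$ contains this cube. By Proposition 1 and Lemma 10,
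$$\Pr(Q_t\to Q^*)\ge1-C_{\rm lock}\sum_{t\ge b}\alpha_t^2\qquad\text{for every }b.$$
Letting $b\to\infty$ gives almost sure convergence. The claim about $m(Q_t)$ follows from the continuity of $m$ and Proposition 2.

For local lock-in, Propositions 2 and 3 give a unique fixed point, which is attracting and has average schedule within $\varepsilon$ of $m^*$. Lemma 10 gives exponential stability and (6). On the event in (6), continuity gives $m(Q_t)\to m(Q^*)$. □
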